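# Network utility maximization from overload bits at the accelerated rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network utility maximization when the connections store nothing and compute no prices. In each synchronous round, a vertex learns only which of its own connections are overloaded. Subgradient schemes reach accuracy $\varepsilon$ from this feedback in $O(1/\varepsilon^2)$ rounds. We give a deterministic protocol without a center that needs $\tilde O(1/\varepsilon)$ rounds for general concave utilities, assuming exact overload bits and known bounds on the routing matrix and on an optimal primal-dual pair. Up to logarithmic factors, this is the cost of the fast gradient method with real-valued prices. For nondecreasing utilities vanishing at zero, the lost utility and the overload, summed over all $N$ rounds of operation, grow only polylogarithmically in $N$. In the worst case over networks, both bounds are optimal up to logarithmic factors, even among local protocols with unrestricted messages.

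## 1 Introduction

A computer network has to find good transmission rates although no participant sees the whole of it. The standard formulation [2] maximizes a sum of concave utilities subject to capacity constraints. Pasechnyuk [1] proposes two protocols for this problem. In the first, a fast gradient method, every connection measures its load, stores a price and announces it. This takes $O(1/\varepsilon)$ iterations. The second, a switching mirror descent, needs no prices and only reacts to overload, but it takes $O(1/\varepsilon^2)$ iterations and uses a center. This raises the question of whether the fast rate really requires connections that measure and compute.

The same division appears in other work. Methods with rate $O(1/\varepsilon)$ use numerical values of the loads [3, 4, 5]. Binary feedback is classical in congestion control [6], and Kar, Sarkar and Tassiulas [7] showed that the number of overloaded connections on a route suffices to maximize utility. Their method is a subgradient method, for which the standard analysis gives $O(1/\varepsilon^2)$ rounds and a loss of $O(\sqrt N)$ accumulated over $N$ rounds. We know of no better dimension-free guarantee for overload feedback and general concave utilities. Karp et al. [8] studied the accumulated cost of probing for a single flow. There are also methods with quantized messages [9, 10, 11], whose fast variants rely on an encoder that adapts over time. Here the encoder is a fixed comparison with the capacity.

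We show that overload bits give the fast rate. The obstacle is that all connections see the same rates, so one cannot run a separate bisection for each of them. Sweeping a common scale factor measures all loads to relative precision $\delta$, but takes about $1/\delta$ rounds, and accelerated methods accumulate such errors [12].

We use a primal-dual method whose iterates have small quadratic variation on every time scale. Once in $B$ steps, it spends about $B$ rounds measuring how the loads changed over those $B$ steps. Each scale then costs a polylogarithmic number of rounds per step, and the method's own damping absorbs the rounding errors.

Several ingredients have precedents. Proximal steps with several past centers appear in [14] and, closest to our use, in the prox multi-point method of Karmarkar, O'Carroll and Sidford [13], which uses them to control the movement of iterates. The extrapolation is that of [4]. Estimating differences from a reference point is the idea of variance reduction [15], and our reference points form a binary indexed tree [16]. Lemmas 2 and 3 are discrete versions of known inequalities for fractional derivatives [17] and for variation norms [18].

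Section 2 fixes the model. Section 3 studies the averaging behind the method, and Section 4 recovers prices from bits. Section 5 proves the two main theorems, and Section 6 proves the lower bound.

## 2 Problem statement

There are $n$ vertices and $m$ connections, a matrix $C\in\mathbb R_+^{m\times n}$ and capacities $b_j>0$. Each utility $u_i:\mathbb R_+\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous and finite on $(0,\infty)$. The problem is
$$U_*=\max\Big\{U(x)=\sum_i u_i(x_i):\ x\ge0,\ Cx\le b\Big\}.$$
We assume that it has a solution $x_*$ and a multiplier $\lambda_*\ge0$, so that
$$U(x)-\langle\lambda_*,Cx-b\rangle\le U_*\qquad\text{for all }x\ge0.\tag{1}$$

Put $\|\lambda\|_b^2=\sum_jb_j\lambda_j^2$. Positive numbers $L,R_p,\bar x,R_q,M$ are given with
$$\|\mathrm{diag}(b)^{-1/2}C\|_2\le L,\quad \|x_*\|_2\le R_p,\quad\|x_*\|_\infty\le\bar x,\quad\|\lambda_*\|_b\le R_q,\quad\|\lambda_*\|_\infty\le M.$$
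Define
$$Q=LR_pR_q,\qquad H=8LR_pM/R_q,\qquad G=H^{-1}\mathrm{diag}(b)^{-1}C.$$
One more given number enters only through its logarithm:
$$\Gamma\ge\max\big\{2,\ 2M\|\mathbf 1\|_b/R_q,\ \bar x\|G\mathbf 1\|_\infty\big\}.$$

The overload cost and the loss of a rate vector are
$$P(x)=\max\{\langle\lambda,Cx-b\rangle:\ \lambda\in[0,M]^m,\ \|\lambda\|_b\le R_q\},\qquad \mathcal L(x)=(U_*-U(x))_++P(x).$$
By (1), $P(x)$ is at least the utility $U(x)-U_*$ gained by violating the constraints. Section 5.2 shows that the usual $\ell_1$ and $\ell_2$ residuals are special cases.

**Overload feedback.** In round $r$, each vertex $i$ chooses a rate $x_i^{(r)}\ge0$. It then receives the bit $\mathbb 1[(Cx^{(r)})_j>b_j]$ for each $j$ with $C_{ji}>0$. There is no other communication. A vertex knows its utility, its column of $C$, the round number, the horizon and the constants above. It need not know any capacity. Bits and arithmetic are exact.

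In the proofs we use the normalized inner products
$$(x,x')=\frac{\langle x,x'\rangle}{R_p^2}\ \text{ on }\mathbb R^n,\qquad (y,y')=\frac{4M^2}{R_q^2}\sum_jb_jy_jy_j'\ \text{ on }\mathbb R^m,$$
and write $\|\cdot\|$ for their norms. Absolute values of vectors are entrywise. With $y_*=\lambda_*/(2M)\in[0,\frac12]^m$, substitution gives
$$\|x_*\|,\|y_*\|\le1,\qquad\|Gx\|\le\tfrac14\|x\|,\qquad\langle2My,Cx-b\rangle=4Q\,(y,Gx-\mathbf 1/H).\tag{2}$$
Also $\|\mathbf 1\|\le\Gamma$ in $\mathbb R^m$, and $P(x)$ is the maximum of the last expression in (2) over $y\in[0,\frac12]^m$ with $\|y\|\le1$.

## 3 Averaging with long memory

The method makes $T$ steps, each consisting of several rounds. Let $\ell=\lfloor\log_2T\rfloor+1$, so that $\sum_{t\le T}1/t\le\ell$. Sequences of iterates are zero for $t\le0$. Put
$$c_k=\frac1{k(k+1)},\qquad(Kf)_t=f_t-\sum_{k\ge1}c_kf_{t-k}=\sum_{k\ge1}c_k(f_t-f_{t-k}).$$
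Given points $z_t\in[0,\bar x]^n$, define $X_t$ and $\tau_t$ by $(KX)_t=z_t$ and $(K\tau)_t=1$ for $t\ge1$. The operating point and its scaled excess load are
$$\hat x_t=X_t/\tau_t,\qquad\theta_t=GX_t-\tau_t\mathbf 1/H=\tau_t(G\hat x_t-\mathbf 1/H).$$
Thus $(K\theta)_t=Gz_t-\mathbf 1/H$.

**Lemma 1.** *There are numbers $1=w_0\ge w_1\ge\dots>0$ with $X_t=\sum_{k<t}w_kz_{t-k}$ and $\tau_t=\sum_{k<t}w_k$. Moreover, $\tau_t\ge t/\ell$ for $t\le T$.*

*Proof.* The generating function of $K$ is $-(1-\zeta)\ln(1-\zeta)/\zeta$. Its reciprocal is $\int_0^1(1-\zeta)^{-a}da$, whose coefficients
$$w_k=\int_0^1\frac{a(a+1)\cdots(a+k-1)}{k!}\,da$$
are positive and nonincreasing. Summing $K\tau=1$ over the first $t$ steps gives $t=\sum_{t'=1}^t\tau_{t'}/(t-t'+1)\le\ell\tau_t$. ∎

Fix $1\le S\le T$. For a scalar sequence define
$$E(f)=\sum_{0\le t'<t\le S}c_{t-t'}(f_t-f_{t'})^2,\qquad V(f)^2=\max_{0\le t_0<\dots<t_k\le S}\sum_{i=1}^k(f_{t_i}-f_{t_{i-1}})^2.$$
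The functional $V$ is a seminorm. The squared oscillations of $f$ over subintervals of $[0,S]$ with disjoint interiors sum to at most $V(f)^2$. If $f_0=0$, then $|f_t|\le V(f)$.

For a vector sequence, $V(f)$ denotes the norm $\|\cdot\|$ of the vector of coordinatewise variations, and $E(f)$ is defined using $\|f_t-f_{t'}\|^2$.

**Lemma 2.** *Let $\psi\ge0$ be convex on $\mathbb R$ with 1-Lipschitz derivative, and let $f_t=0$ for $t\le0$. Then*
$$\sum_{t=1}^S\psi'(f_t)(Kf)_t\ge\psi(f_S)-\ell\psi(0)+\tfrac12E(\psi'(f)).$$

*Proof.* Smooth convexity gives
$$\psi'(f_t)(f_t-f_{t'})\ge\psi(f_t)-\psi(f_{t'})+\tfrac12(\psi'(f_t)-\psi'(f_{t'}))^2.$$
Multiply by $c_{t-t'}$ and sum over $1\le t\le S$ and $t'<t$. For $1\le t\le S$, the total coefficient of $\psi(f_t)$ is $1/(S-t+1)$. The terms $-\psi(f_{t'})$ with $t'\le0$ contribute $-\psi(0)\sum_{t\le S}1/t$. ∎

**Lemma 3.** $V(f)^2\le4\ell E(f)$.

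*Proof.* It suffices to treat scalar sequences. Let $I\subseteq[0,S]$ be an integer interval. Let $I_k$ consist of its first $\min\{2^k,|I|\}$ points, and let $\mu_k$ be the mean of $f$ on $I_k$. Then $I_\ell=I$ and
$$\mu_k-\mu_{k-1}=\frac1{|I_k||I_{k-1}|}\sum_{t'\in I_{k-1},\ t\in I_k\setminus I_{k-1}}(f_t-f_{t'}).$$
The sum has at most $|I_{k-1}|^2$ terms, and $c_{t-t'}\ge|I_k|^{-2}$ in each. By Cauchy–Schwarz, $(\mu_k-\mu_{k-1})^2$ is at most the contribution of these pairs to $E(f)$.

Different values of $k$ use different pairs. Hence $(\mu_\ell-\mu_0)^2\le\ell E_I$, where $E_I$ is the contribution of all pairs in $I$. The same argument applies from the right endpoint, so the squared increment of $f$ across $I$ is at most $4\ell E_I$. Sum over the intervals of a partition. ∎

Let $B_t$ be the largest power of two dividing $t$, and let $p(t)=t-B_t$. The number $B_t$ takes at most $\ell$ values, and for each value the intervals $[p(t),t]$ have disjoint interiors. Summing separately for each value gives
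$$\sum_{t\le T}B_t\le T\ell,\qquad\sum_{t\le T}B_t/t\le\ell^2.\tag{3}$$

Put $v_t=X_t-X_{t-1}$. For $p=p(t)\ge1$ and $B=B_t$ define
$$a_t=v_t-v_p,\qquad a_t'=(X_t-X_p)/B-v_p,$$
and put $a_t=a'_t=0$ if $p(t)=0$. With $q_t=\theta_t-\theta_{t-1}$, we have for $p\ge1$
$$\begin{aligned}q_t&=q_p+Ga_t-(w_{t-1}-w_{p-1})\mathbf 1/H,\\ \theta_t&=\theta_p+Bq_p+BGa_t'-(\tau_t-\tau_p-Bw_{p-1})\mathbf 1/H.\end{aligned}\tag{4}$$

**Lemma 4.** *The entries of $a_t$ and $a_t'$ lie in $[-2\bar x,2\bar x]$, and*
$$\Big(\sum_{t\le S}(\|a_t\|+\|a_t'\|)^2\Big)^{1/2}\le4\sqrt\ell\,V(z).$$

*Proof.* By Lemma 1, $v_t=z_t-\sum_{k\ge1}(w_{k-1}-w_k)z_{t-k}$. The coefficients in the sum are nonnegative and total at most one. Delaying a sequence does not increase $V$, so $\|v_t\|_\infty\le\bar x$ and $V(v)\le2V(z)$.

Each entry of $a_t$ or $a_t'$ is bounded in absolute value by the oscillation of the corresponding entry of $v$ on $[p(t),t]$. Summing for each value of $B_t$ bounds both $\sum\|a_t\|^2$ and $\sum\|a_t'\|^2$ by $\ell V(v)^2$. ∎

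## 4 Recovering prices from bits

Let $\varphi(s)=\min\{1,\max\{0,s\}\}$. The ideal price vector at step $t$ is $2M\varphi(\theta_t)$. This section constructs a substitute $2My_t$. The results hold for every sequence $z_t\in[0,\bar x]^n$, including one that depends on earlier bits.

### 4.1 Measurements

Set
$$\delta=10^{-4}\ell^{-4},\qquad\omega=\frac{\delta}{\Gamma T^2},\qquad\delta_t=\frac\delta{B_t},\qquad\kappa_t=\sqrt{t/B_t},\qquad d(s)=\min\{|s|,|1-s|\}.$$
For $a\in\mathbb R^n_+$ and $0<s\le2$, the *probe* $(t,a,s)$ is a round with rates
$$x=\frac{X_t+a}{\tau_t+Hs}.\tag{5}$$
Connection $j$ answers it with the bit $\mathbb 1[(\theta_t+Ga)_j>s]$.

The grid for step $t$ is built from the numbers $s=\omega(1+\delta_t)^k$, $k\ge0$. It contains $s$ and $1-s$ whenever $s<\frac12$, the point $1+s$ whenever $s<1$, and the points $\frac12,1,2$. Let $\lfloor\xi\rfloor_t$ be the largest grid point strictly below $\xi$, or $0$ if there is none. By construction, for $\xi\in[0,2]$,
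$$0\le\xi-\lfloor\xi\rfloor_t\le\max\big\{\omega,\ \delta_t\min\{d(\xi),d(\lfloor\xi\rfloor_t)\}\big\}.\tag{6}$$
Running the probes $(t',a,s)$ over all grid points $s$ reveals $\lfloor(\theta_{t'}+Ga)_j\rfloor_t$ for all $j$ at once. This takes $O(B_t\ell^4\log(\Gamma T))$ rounds.

**Lemma 5.** *Let $a\in[-2\bar x,2\bar x]^n$. A fixed schedule of $O(B_t\ell^4\log(\Gamma T))$ probes $(t,\kappa a_\pm,s)$ with $\kappa\le\kappa_t$ gives, for every $j$ with $\theta_{t,j}\in(0,1]$, an estimate of $(Ga)_j$ with error at most*
$$2\omega+\delta_t\big((G|a|)_j+2\theta_{t,j}/\kappa_t\big).$$
*The estimate uses only the bits of connection $j$.*

*Proof.* We measure the positive and negative parts of $a$ separately, so let $a\ge0$. Write $\theta=\theta_{t,j}$ and $\sigma=(Ga)_j\in[0,2\Gamma]$. Read $\lfloor\theta\rfloor_t$ and $\lfloor\theta+\kappa_t\sigma\rfloor_t$. Also run the probes $(t,\kappa a,2)$ for $\kappa=\kappa_t(1+\delta_t)^{-k}$, $k=0,1,\dots$, ending with the first $\kappa\le1/(2\Gamma)$. The last of these returns zero.

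If the first also returns zero, then $\theta+\kappa_t\sigma\le2$, and we use $(\lfloor\theta+\kappa_t\sigma\rfloor_t-\lfloor\theta\rfloor_t)/\kappa_t$. Both rounding errors lie in $[0,\omega+\delta_t(\theta+\kappa_t\sigma)]$. Since $\kappa_t\ge1$, the error is at most $\omega+\delta_t(\sigma+\theta/\kappa_t)$.

Otherwise, let $\kappa$ be the smallest value returning one, and use $(2-\lfloor\theta\rfloor_t)/\kappa$. We have
$$\sigma/(1+\delta_t)\le(2-\theta)/\kappa<\sigma.$$
In particular $1/\kappa<\sigma$, so $0\le(\theta-\lfloor\theta\rfloor_t)/\kappa\le\delta_t\sigma$, because $\omega\le\delta_t$. The two errors have opposite signs, so the total is at most $\delta_t\sigma$. ∎

### 4.2 Theoretical guarantees

Each vertex runs the following procedure for each of its connections. The index $j$ is omitted. The procedure divides time into *epochs*, which depend on $j$, and $t_0$ denotes the start of the current epoch. The numbers $\xi_t$ and $\hat q_t$ estimate $\varphi(\theta_t)$ and $q_t$.

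> **Algorithm 1. Price tracking at step $t$**, with $B=B_t$ and $p=p(t)$.
>
> 1. Read $\lfloor\theta_t\rfloor_t$ and put $\tilde y_t=\varphi(\lfloor\theta_t\rfloor_t)$. If $t\ge2$, read $\lfloor\theta_{t-1}\rfloor_t$. If $p\ge1$, run Lemma 5 for $a_t$ and $a'_t$, obtaining $\hat\sigma_t$ and $\hat\sigma'_t$.
> 2. *(Start.)* If $t=1$ or $|\tilde y_t-\tilde y_{t_0}|\ge d(\tilde y_{t_0})/2$, set $t_0=t$ and $\xi_t=\tilde y_t$.
> 3. *(Direct step.)* Otherwise, if $p\le t_0$, set $\xi_t=\tilde y_t$ and $\hat q_t=\lfloor\theta_t\rfloor_t-\lfloor\theta_{t-1}\rfloor_t$.
> 4. *(Incremental step.)* Otherwise, set
> $$\hat q_t=\hat q_p+\hat\sigma_t-\frac{w_{t-1}-w_{p-1}}H,\qquad\xi_t=\xi_p+B\hat q_p+B\hat\sigma'_t-\frac{\tau_t-\tau_p-Bw_{p-1}}H.$$
> 5. Return $y_t=\varphi(\xi_t)$.

Put $e_t=\xi_t-\varphi(\theta_t)$. If $\theta_t\notin(0,1]$, then $\tilde y_t=\varphi(\theta_t)\in\{0,1\}$, so step $t$ is a start and $e_t=0$. Hence in all cases
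$$y_t=\varphi(\theta_t+e_t).\tag{7}$$

Consider an epoch with more than one step, and write $d_0=d(\tilde y_{t_0})>0$. Each of its steps has $0<d(\tilde y_t)\le\frac32d_0$ and $\tilde y_t\le\frac32\tilde y_{t_0}$. A grid point in $(0,1)$ has $d\ge\omega$, so (6) gives $|\theta_t-\tilde y_t|\le d(\tilde y_t)$. Throughout such an epoch,
$$\theta_t\in(0,1],\qquad d(\theta_t)\le3d_0,\qquad\theta_t\le3y_{t_0}.\tag{8}$$

For the vector sequences $y$ and $z$, let $W^2=V(y)^2+V(z)^2$. The next lemma writes the error as a sum of small affine pieces.

**Lemma 6.** *For each connection there are numbers $\alpha_t,\beta_t$ and integer intervals $J_t\subseteq[t,t+B_t)\cap[1,S]$ starting at $t$ such that*
$$e_{t'}=\sum_{t:\ t'\in J_t}\Big(\alpha_t+\beta_t\frac{t'-t}{B_t}\Big),\qquad 1\le t'\le S.\tag{9}$$
*If $A_t\in\mathbb R^m$ collects the numbers $|\alpha_t|+|\beta_t|$ of all connections, then*
$$\mathcal A:=\Big(\sum_{t\le S}\|A_t\|^2\Big)^{1/2}\le32\delta\ell(W+1).$$

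*Proof.* Fix a connection $j$. At a start, take $J_t=\{t\}$, $\alpha_t=e_t$ and $\beta_t=0$. At any other step, let $J_t$ be the part of $[t,t+B_t)\cap[1,S]$ in the epoch of $t$. At a direct step, take $\alpha_t=e_t$ and $\beta_t=B_t(\hat q_t-q_t)$. At an incremental step, take
$$\alpha_t=B_t(\hat\sigma_t'-(Ga_t')_j),\qquad\beta_t=B_t(\hat\sigma_t-(Ga_t)_j).$$

The indices $t$ with $t\le t'<t+B_t$ are the positive terms of $t',p(t'),p(p(t')),\dots$. If $t'$ is a start or a direct step, only $t=t'$ contributes to (9). If $t'$ is incremental, the contributors are $t'$ and the contributors for $p=p(t')$. In that case (4) and (8) give
$$\hat q_{t'}-q_{t'}=\hat q_p-q_p+\beta_{t'}/B_{t'},\qquad e_{t'}=e_p+B_{t'}(\hat q_p-q_p)+\alpha_{t'}.$$
Induction proves (9), together with $\hat q_{t'}-q_{t'}=\sum_{t:\,t'\in J_t}\beta_t/B_t$ at all steps other than starts.

Let $V_j$ be the variation of the $j$th coordinate of $y$. By (6) and (8), at a start or a direct step,
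$$A_{t,j}\le2T\omega+6\delta d_0.$$
By Lemma 5 and (8), at an incremental step,
$$A_{t,j}\le4T\omega+12\delta V_j/\kappa_t+\delta\big(G(|a_t|+|a_t'|)\big)_j.$$

An epoch has at most one direct step for each value of $B_t$, since such a step lies in $(t_0,t_0+B_t]$. So the first bound is used at most $2\ell$ times per epoch. Between consecutive starts, $y$ changes by at least $d_0/2$. For the last epoch, $d_0\le y_{t_0}\le V_j$. The sum of $d_0^2$ over epochs is therefore at most $5V_j^2$.

Finally, $\sum_t\kappa_t^{-2}\le\ell^2$ by (3). The triangle inequality, (2) and Lemma 4 now yield
$$\mathcal A\le4T^{3/2}\omega\Gamma+6\delta\sqrt{10\ell}\,V(y)+12\delta\ell V(y)+\delta\sqrt\ell\,V(z)\le32\delta\ell(W+1).\qquad∎$$

**Lemma 7.**
$$\Big|\sum_{t=1}^S\big(y_t-y_*,(Ke)_t\big)\Big|\le\frac{W^2+1}{32\ell},\qquad\|e_S\|\le\frac{W+1}{32\ell}.$$

*Proof.* Fix $j$. Put $g_t=y_{t,j}-y_{*,j}$ for $1\le t\le S$, and $g_t=0$ for $t>S$. Since $c_k=\frac1k-\frac1{k+1}$,
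$$\sum_{t=1}^Sg_t(Ke)_t=\sum_{k=0}^{S-1}\frac1{k+1}\sum_{t'=1}^Se_{t'}(g_{t'+k}-g_{t'+k+1}).\tag{10}$$

The piece of (9) with index $t$ is a linear combination of indicators of subintervals of $J_t$. The absolute values of its coefficients total at most $A_{t,j}$. For each indicator, the inner sum in (10) telescopes. The piece therefore contributes to the inner sum at most $A_{t,j}$ times the oscillation of $g$ on $[t+k,t+k+B_t]$.

For fixed $k$ and fixed $B_t$, these intervals have disjoint interiors, and at most one contains both $S$ and $S+1$. Their squared oscillations sum to at most
$$V_j^2+(V_j+y_{*,j})^2\le(2V_j+y_{*,j})^2.$$
There are at most $\ell$ values of $B_t$, and $\sum_k1/(k+1)\le\ell$. By Cauchy–Schwarz, (10) is at most
$$\ell^{3/2}(2V_j+y_{*,j})\Big(\sum_tA_{t,j}^2\Big)^{1/2}$$
in absolute value. Sum over $j$ with the weights of the inner product and apply Cauchy–Schwarz again. By Lemma 6, the result is at most
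$$\ell^{3/2}(2W+1)\mathcal A\le128\delta\ell^{5/2}(W^2+1)\le\frac{W^2+1}{32\ell}.$$

For the second claim, at most $\ell$ indices satisfy $t\le S<t+B_t$. Hence $\|e_S\|\le\sqrt\ell\,\mathcal A$, and Lemma 6 applies. ∎

## 5 Primal-dual method with long memory

### 5.1 Theoretical guarantees

> **Algorithm 2. Rate control from overload bits.** For $t=1,\dots,T$:
>
> 1. Put $\bar z_t=\sum_{k\ge1}c_kz_{t-k}$ and compute, separately at each vertex,
> $$z_t=\arg\max_{z\in[0,\bar x]^n}\Big\{U(z)-2M\langle2y_{t-1}-y_{t-2},Cz\rangle-\frac{2Q}{R_p^2}\|z-\bar z_t\|_2^2\Big\}.$$
> 2. Put $X_t=z_t+\sum_{k\ge1}c_kX_{t-k}$ and $\tau_t=1+\sum_{k\ge1}c_k\tau_{t-k}$.
> 3. Obtain $y_t$ from Algorithm 1.
>
> Return $\hat x_T=X_T/\tau_T$.

The only transmissions are the probes of Algorithm 1. Step $t$ takes $O(B_t\ell^4\log(\Gamma T))$ rounds.

**Lemma 8.** *For every $S\le T$ we have $W\le8\ell$ and $\mathcal L(\hat x_S)\le32Q\ell/\tau_S$.*

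*Proof.* The function
$$\gamma(x)=\frac{U_*-U(x)}{4Q}+(y_*,Gx-\mathbf 1/H)$$
is convex, and it is nonnegative by (1) and (2). The optimality condition for $z_t$, tested at $x_*$, reads
$$\frac{U_*-U(z_t)}{4Q}+\big(2y_{t-1}-y_{t-2},G(z_t-x_*)\big)+\big((Kz)_t,z_t-x_*\big)\le0.$$
Since $y_t\ge0$ and $Gx_*\le\mathbf 1/H$, we have $(y_t,G(z_t-x_*))\ge(y_t,(K\theta)_t)$. With $D_t=y_t-y_{t-1}$, it follows that
$$\gamma(z_t)+\big(y_t-y_*,(K\theta)_t\big)+\big((Kz)_t,z_t-x_*\big)\le\big(D_t-D_{t-1},G(z_t-x_*)\big).\tag{11}$$

We sum (11) over $t\le S$. The right side becomes
$$(D_S,G(z_S-x_*))-\sum_{t=2}^S(D_{t-1},G(z_t-z_{t-1})).$$
By (2) and $c_1=\frac12$, this is at most $\frac18\|z_S-x_*\|^2+\frac14(E(y)+E(z))$.

Lemma 2, applied in each coordinate to $\frac12(s-x_{*,i})^2$, gives
$$\sum_t\big((Kz)_t,z_t-x_*\big)\ge\tfrac12\|z_S-x_*\|^2-\tfrac\ell2+\tfrac12E(z).$$

For the dual term, let $\psi_j(s)=\int_{y_{*,j}}^s(\varphi(s')-y_{*,j})\,ds'$. This function satisfies the assumptions of Lemma 2, and $\psi_j(0)=y_{*,j}^2/2$. Put
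$$\Psi=\frac{4M^2}{R_q^2}\sum_jb_j\,\psi_j(\theta_{S,j}+e_{S,j})\ge0.$$
Apply Lemma 2 to the sequence $\theta+e$, and use (7) and Lemma 7:
$$\sum_t\big(y_t-y_*,(K\theta)_t\big)\ge\Psi-\tfrac\ell2+\tfrac12E(y)-\frac{W^2+1}{32\ell}.$$

By Lemma 3, $\frac14(E(y)+E(z))\ge W^2/(16\ell)$. Combining these estimates, we obtain
$$\sum_{t\le S}\gamma(z_t)+\Psi+\frac{W^2}{32\ell}\le2\ell.\tag{12}$$
Thus $W\le8\ell$, and then $\|e_S\|\le1$ by Lemma 7.

For $\nu\in[0,1]^m$, the tangent to $\psi_j$ at $\nu_j$ gives $\psi_j(s)\ge(\nu_j-y_{*,j})s-\nu_j^2/2$. Convexity and Lemma 1 give $\tau_S\gamma(\hat x_S)\le\sum_{t\le S}\gamma(z_t)$. Hence (12) implies
$$\tau_S\gamma(\hat x_S)+(\nu-y_*,\theta_S)\le2\ell+\tfrac12\|\nu\|^2+\|\nu-y_*\|.$$
Taking $\nu=0$ gives $\tau_S(U_*-U(\hat x_S))\le12Q\ell$. Next take $\nu=y_*+\nu'$, where $\nu'\in[0,\frac12]^m$ and $\|\nu'\|\le1$. Since $\gamma\ge0$, maximizing over $\nu'$ gives $\tau_SP(\hat x_S)\le20Q\ell$. ∎

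**Theorem 1.** *Under the assumptions of Section 2, let $0<\varepsilon\le Q$. With a suitable $T$, Algorithm 2 returns a point with $\mathcal L(\hat x_T)\le\varepsilon$ after*
$$O\Big(\frac{LR_pR_q}\varepsilon\,\log^8\frac{\Gamma Q}\varepsilon\Big)$$
*rounds of overload feedback. The implied constant is absolute.*

*Proof.* By Lemmas 1 and 8, $\mathcal L(\hat x_T)\le32Q\ell^2/T$. So $T=O((Q/\varepsilon)\log^2(2Q/\varepsilon))$ suffices. By (3), the number of rounds is $O(T\ell^5\log(\Gamma T))$. ∎

A network also bears the cost of the rates transmitted during the search. The next theorem charges for every probe, and does not let spare capacity in one round offset overload in another.

**Theorem 2.** *Assume in addition that each $u_i$ is nondecreasing with $u_i(0)=0$. Run Algorithm 2 with $T=N$ and stop it after $N$ rounds. The transmitted rates satisfy*
$$\sum_{r=1}^N\mathcal L(x^{(r)})=O\Big(LR_pR_q\Big(1+\frac{MU_*}{R_q^2}\Big)\log^9(\Gamma N)\Big),$$
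*with an absolute implied constant.*

*Proof.* Every step takes at least one round, so it suffices to bound the loss of all $T$ steps. A probe at step $t$ has the form $(t',a,s)$, where
$$t/2\le t'\le t,\qquad 0<s\le2,\qquad 0\le a\le\kappa_t(|a_t|+|a_t'|).$$
With $\zeta=\tau_{t'}/(\tau_{t'}+2H)$, its rate vector (5) satisfies
$$\zeta\hat x_{t'}\le x\le\hat x_{t'}+a/\tau_{t'}.$$

Monotonicity and concavity give $U(x)\ge\zeta U(\hat x_{t'})$, and therefore
$$(U_*-U(x))_+\le(U_*-U(\hat x_{t'}))_++2HU_*/\tau_{t'}.$$
Since $C\ge0$, (2) gives $P(x)\le P(\hat x_{t'})+Q\|a\|/\tau_{t'}$. Put $\chi=MU_*/R_q^2$, so that $2HU_*=16Q\chi$. By Lemmas 1 and 8,
$$\mathcal L(x)\le\frac{2Q\ell}t\Big(32\ell+16\chi+\kappa_t(\|a_t\|+\|a_t'\|)\Big).$$

Multiply by the number $O(B_t\ell^4\log(\Gamma T))$ of probes at step $t$ and sum over $t$. The first two terms are bounded using (3). For the third, Cauchy–Schwarz, (3) and Lemmas 4 and 8 with $S=T$ give
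$$\sum_t\sqrt{B_t/t}\,(\|a_t\|+\|a_t'\|)\le\ell\cdot4\sqrt\ell\,V(z)\le32\ell^{5/2}.$$
The total is $O(Q(1+\chi)\ell^8\log(\Gamma T))$. ∎

If $N$ is unknown, restarting with doubled horizons costs one more logarithm. The theorem also holds for proportional fairness, $u_i=\pi_i\ln x_i$ with $\pi_i>0$, when $U_*$ in the bound is replaced by $\sum_i\pi_i$. The only change in the proof is to use $U(\zeta\hat x_{t'})\ge U(\hat x_{t'})-2H\sum_i\pi_i/\tau_{t'}$.

### 5.2 Interpretation

All computation takes place at the vertices. The schedule of probes is fixed in advance, and vertex $i$ needs only its own history to form the $i$th coordinate of (5). All vertices of connection $j$ receive the same bits from it, so they compute the same $y_{t,j}$. The price thus exists as identical private copies and is never transmitted.

To compare with [1], suppose that each vertex knows the capacities of its connections. Replace the $j$th constraint by $b_j(Cx)_j\le b_j^2$, which leaves the bits unchanged. For the new system we may take $L=\|C\|_2$, any bound $R_q$ on the Euclidean norm of the original multiplier, and
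$$M=R_q/\min_jb_j,\qquad\bar x=R_p,\qquad\Gamma=\max\{2\|b\|_2/\min_jb_j,\sqrt n\}.$$
Then $P(x)=R_q\|(Cx-b)_+\|_2$, and Theorem 1 gives $\tilde O(\|C\|_2R_pR_q/\varepsilon)$ rounds. Up to logarithms, this is the Euclidean bound in [1, Theorem 1] for utilities that are not strongly concave, with starting point zero.

A different choice of constants makes the protocol independent of the size of the network.

**Corollary 1.** *Let $C\in\{0,1\}^{m\times n}$, with every vertex using between $1$ and $\Delta$ connections. Let each $u_i$ be concave, nondecreasing, $M$-Lipschitz, zero at zero and constant on $[\bar x,\infty)$. Suppose that $\bar xC\mathbf 1\le\rho b$ with $\rho\ge1$. Then Algorithm 2, using only $\Delta,\rho,M,\bar x,N$ as global parameters, achieves*
$$\sum_{r=1}^N\Big[(U_*-U(x^{(r)}))_++M\|(Cx^{(r)}-b)_+\|_1\Big]=O\big(M\|b\|_1\sqrt{\Delta\rho}\,\log^9(2\rho N)\big).$$

*Proof.* Choose a solution $x_*\le\bar x\mathbf 1$. Then $\|x_*\|_1\le\|b\|_1$ and $U_*\le M\|b\|_1$. A multiplier exists by Slater's condition. If $\lambda_{*,j}>0$, connection $j$ is tight, so one of its vertices has $x_{*,i}>0$. Setting this coordinate of $x_*$ to zero in (1) gives $\lambda_{*,j}x_{*,i}\le u_i(x_{*,i})$. Hence $\lambda_{*,j}\le M$.

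By Cauchy–Schwarz, $\sum_j(Cx)_j^2/b_j\le(\Delta\rho/\bar x)\|x\|_2^2$. We may therefore take
$$L^2=\Delta\rho/\bar x,\qquad R_p^2=\bar x\|b\|_1,\qquad R_q^2=M^2\|b\|_1,\qquad\Gamma=2\rho.$$
Then $P(x)=M\|(Cx-b)_+\|_1$ and $MU_*\le R_q^2$, and Theorem 2 applies. The algorithm uses $L,R_p,R_q$ only through $H=8\sqrt{\Delta\rho}$ and $Q/R_p^2=M\sqrt{\Delta\rho}/\bar x$. ∎

In particular, the total excess traffic of $N$ rounds is at most what the connections can carry in $\tilde O(\sqrt{\Delta\rho})$ rounds.

## 6 Lower bound

Call a protocol *local* if, in each round, vertices send arbitrary messages to their connections and then receive arbitrary replies. Connections may have memory, the protocol may be randomized, and everyone may know $C$ and $b$. Initially, only vertex $i$ knows $u_i$. The familiar parity argument on a path shows that this additional power does not improve our bounds by more than logarithmic factors.

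**Theorem 3.** *For arbitrarily large $Q$, there are two instances satisfying the assumptions of Theorem 2, with the same $C$, $b$ and constants, with $\Gamma=2$ and $MU_*\le R_q^2$, such that every local protocol has the following properties.*

1. *To return a point of expected loss at most $\varepsilon=1/4$ on both instances, it needs at least $Q/(20\varepsilon)$ rounds.*
2. *On one of the instances, its expected total loss in the first $\lceil Q\rceil$ rounds is at least $Q/10$.*

*Proof.* Let $k\ge3$ be odd and $n=2k-1$. The constraints are $x_i+x_{i+1}\le1$ for $i<n$. In the first instance, all utilities are $\min\{x_i,1\}$. In the second, $u_1$ and $u_n$ are replaced by zero.

As in Corollary 1, we may take $M=\bar x=1$. We also take $L=\Gamma=2$ and $R_p=R_q=\sqrt n$. Then $P(x)=\|(Cx-b)_+\|_1$ and $Q=2n\le5(k-1)$.

In the first instance, giving rate one to the odd vertices shows $U_*\ge k$. The vertices other than $k$ are partitioned by $k-1$ connections, so $U(x)\le x_k+k-1+P(x)$. Hence $\mathcal L(x)\ge1-x_k$.

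In the second instance, the even vertices give $U_*\ge k-1$. The $k-1$ connections
$$(2,3),(4,5),\dots,(k-1,k)\quad\text{and}\quad(k,k+1),(k+2,k+3),\dots,(n-2,n-1)$$
cover vertex $k$ twice and every other interior vertex once. So $U(x)+x_k\le k-1+P(x)$, and $\mathcal L(x)\ge x_k$.

Information travels at most one vertex per round. A rate chosen by vertex $k$ after at most $k-2$ rounds therefore has the same distribution in both instances, and the two expected losses sum to at least one. Thus accuracy $1/4$ requires at least $k-1\ge Q/5$ rounds. Summing over the first $k-1$ rounds gives an expected loss of at least $(k-1)/2\ge Q/10$ on one of the instances. ∎

## Conclusion

Up to logarithmic factors, connections that only signal overload allow the same worst-case convergence rate as connections that compute and exchange prices locally. For nondecreasing utilities vanishing at zero, and for proportional fairness, the search itself has a polylogarithmic accumulated loss.

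These are complexity results. The constants and powers of the logarithm have not been optimized, and we report no experiments. The proofs use synchronous rounds, exact thresholds and a separate bit from each connection on a route. They do not settle whether the same bounds hold when a vertex sees only the number of its overloaded connections, as in [7].
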